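# Minimax Exponents for Locating a Frequency Band Edge from Local Periodograms of Gaussian Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency band analysis of a nonstationary functional time series often begins by replacing $T$ curves with multitaper periodograms on $B$ disjoint time blocks. We determine the cost of this step in a Gaussian two-band model with a finite-rank spectral jump, where the band edge is the only unknown. The answer depends on one number $\gamma$, a squared logarithmic size of the jump. Let $B=T^{\beta+o(1)}$ with $0<\beta<1$, and use at most $T/(2B)$ sine tapers. If $\gamma>\beta$, the minimax error from the periodograms has order $1/T$, as it does from the raw curves. Otherwise it equals $T^{-1+(\beta-\gamma)/(2-2\gamma)+o(1)}$. This polynomial loss occurs although the periodograms discard only one sign per block.

*MSC 2020:* 62M15, 62C20. *Keywords:* frequency band estimation, functional time series, minimax lower bound, multitaper estimation, synchronization.

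## 1. Introduction

Functional time series, such as electroencephalograms recorded over the scalp, are often summarized by their power in a few frequency bands. Conventional bands may suit a given recording poorly, so there is interest in learning the band edges from data. Bruce, Tang, Hall and Krafty [7] did this for scalar nonstationary series, and Bagchi and Bruce [5] for functional ones.

The procedure of [5] has two stages. First, the $T$ curves are cut into $B$ disjoint blocks, with $B$ near $T^{1/2}$ recommended, and each block is replaced by a multitaper periodogram. A scan statistic then searches these periodograms for edges. The theory in [5] concerns null distributions and consistency of tests. Sundararajan and Bruce [12] later proved consistency for the number of bands of a multivariate series, using sliding windows. For fully observed stationary Gaussian series, Taniguchi [13] studied estimation of a spectral jump location at the scale $1/T$. We know of no earlier result on the accuracy that remains available after the first stage.

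We determine this accuracy, up to a factor $T^{o(1)}$, in a Gaussian model with one unknown edge. For $B\asymp T^{1/2}$, the optimal error moves continuously from $T^{-3/4}$ to $T^{-1}$ as the jump grows, and stays at $T^{-1}$ beyond a threshold. The lower bound applies to every possible second stage, and to every model containing ours.

The proof turns the question into a synchronization problem for one sign per block. Its guiding picture is the competition between entropy and logarithmic energy in inverse-square chains [3, 4]. We borrow the ideas of multiscale synchronization [2], information percolation [1, 11], and second moments truncated across scales [6].

Section 2 sets up the model. Section 3 states the results and describes an estimator attaining the bound. Section 4 discusses their scope. All proofs are in the Appendix.

## 2. A Banded Functional Time Series in the Frequency Domain

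### 2.1. Notation and Functional Set-up

Time is divided into blocks of length $N=T/B$. For a vector $\epsilon$ of signs, $\epsilon x$ denotes the series $x$ with block $b$ multiplied by $\epsilon_b$. A function of a series is *even* if it is invariant under all these operations. Fix a nondegenerate compact interval $\Theta\subset(0,1/2)$, and write $1_\theta(\omega)=1\{|\omega|<\theta\}$ for $|\omega|\le1/2$.

### 2.2. The Power Spectrum and the Size of Its Jump

The following quantities are fixed and known:

- an orthonormal basis $(e_j)$ of $L^2[0,1]$ and a positive summable sequence $(\mu_j)$;
- numbers $\alpha_1,\dots,\alpha_r>0$, with $\alpha_j=0$ for $j>r$;
- a nonconstant Lipschitz function $a:[0,1]\to[0,1]$ with maximum 1.

We observe
$$X_{t,T}=\sum_{j\ge1}\sqrt{\mu_j}\,\{W_{j,t}+a(t/T)\sqrt{\alpha_j}\,Y_{j,t}\}\,e_j,\qquad 1\le t\le T.\tag{2.1}$$
The sequences $W_j$ and $Y_j$ are independent, centered, stationary and Gaussian, with spectral densities $1$ and $1_\theta$ respectively. The edge $\theta\in\Theta$ is unknown. We call the terms in braces the *scores*.

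The series is locally stationary. Its spectral density operator has eigenvalues $\mu_j\{1+a(u)^2\alpha_j1_\theta(\omega)\}$. Hence its demeaned spectrum has the banded form of [5], with two bands meeting at $\theta$. Define
$$\gamma=\frac1{4\pi^2}\sum_{j=1}^r\log^2(1+\alpha_j).\tag{2.2}$$

Put $A=\operatorname{diag}(\alpha_1,\dots,\alpha_r)$. A *step process* is a centered stationary Gaussian sequence in $\mathbb R^r$ with spectral density proportional to $\mathrm{Id}+1_\theta A'$, for a fixed positive diagonal matrix $A'$. Its *exponent* is (2.2) computed from $A'$.

*Remark 2.1.* Model (2.1) does not satisfy the cumulant summability in Assumption 2.1 of [5]. No model with an edge does, since summable covariances make the spectrum continuous in $\omega$.

## 3. Band Analysis from Local Periodograms

### 3.1. What the Multitaper Estimator Retains

Let $x_1,\dots,x_N$ be the curves in block $b$. The estimator of [5] is
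$$\hat f_{b,\omega}=\sum_{s,t=1}^N w_{st}\,e^{-2\pi\mathrm i\omega(s-t)}\,x_s\otimes x_t,\qquad w_{st}=\frac{2}{K(N+1)}\sum_{k=1}^K\sin\frac{\pi ks}{N+1}\sin\frac{\pi kt}{N+1}.$$

**Lemma 3.1.** *Under (2.1), if $1\le K\le N/2$, then $(\hat f_{b,\omega})_{0<\omega<1/2}$ almost surely determines $(x_1,\dots,x_N)$ up to one common sign.*

The functions of the local periodograms are therefore exactly the even functions of the curves.

### 3.2. Asymptotic Properties of the Minimax Risk

Let
$$R_T=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta|\hat\theta-\theta|,$$
where $\hat\theta$ ranges over measurable functions of $(\hat f_{b,\omega}:b\le B,\ 0<\omega<1/2)$.

**Theorem 3.1.** *Assume (2.1), $B=T^{\beta+o(1)}$ with $0<\beta<1$, and $1\le K\le N/2$.*

*(i) If $\gamma\le\beta$, then*
$$R_T=T^{-1+\frac{\beta-\gamma}{2(1-\gamma)}+o(1)}.$$

*(ii) If $\gamma>\beta$, then $R_T\asymp1/T$.*

*The lower bounds hold for all even estimators, and so for any tapers supported on the blocks. The minimax risk from the raw curves has order $1/T$ in both cases.*

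**Corollary 3.1.** *Under the same assumptions with $B\asymp T^{1/2}$, we have $R_T=T^{-1/2-1/(4-4\gamma)+o(1)}$ for $\gamma\le1/2$, and $R_T\asymp1/T$ for $\gamma>1/2$.*

For example, suppose the largest power ratio across the edge is 5 in each of $r$ directions. The optimal error is about $T^{-0.77}$ for $r=1$ and $T^{-0.87}$ for $r=5$. It has order $T^{-1}$ for $r\ge8$.

*Remark 3.1.* Here is a heuristic for the exponent. In a window of length $\ell$, a false sign change at a given block boundary fits the data with probability about $\ell^{-\gamma}$. There are $\ell/N$ boundaries, so blocks can be aligned up to the length $L=N^{1/(1-\gamma)}$. Each aligned window locates $\theta$ within $1/L$. Averaging $T/L$ windows gives $(TL)^{-1/2}$.

### 3.3. An Iterative Algorithm

Consider a step process $z$ on a window of $n$ blocks. Let $\hat z$ be its conditional expectation given the first block, and given each other block up to sign.

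**Lemma 3.2.** *Let $z$ have exponent $\gamma<1$, and fix $\varepsilon>0$. Then $\|\operatorname{Cov}(z-\hat z)\|_{\rm op}\to0$ as $T\to\infty$, uniformly over $\theta\in\Theta$ and over powers of two $n\le B$ with $(nN)^{1-\gamma}\le NT^{-\varepsilon}$.*

Fix $a_0\in(0,1)$ and a run of blocks, of total length $T'\asymp T$, on which $a(t/T)\ge a_0$. On this run, multiply the first $r$ scores by $a_0/a(t/T)$. Then add independent Gaussian noise of variance $1-a_0^2/a(t/T)^2$. This gives a step process $z$ with matrix $a_0^2A$. Choose $a_0$ so that its exponent $\gamma_0$ is below 1, and put
$$L=\min\{T',(NT^{-\varepsilon})^{1/(1-\gamma_0)}\}.$$

Start from the interval $\Theta$ and repeat the following steps while its current length $\Delta$ exceeds $1/T$. Here $c_1>0$ is a small constant.

1. Let $\vartheta$ be the point of $(\Delta/10)\mathbb Z$ nearest the midpoint.
2. Let $\ell$ be the largest element of $\{1,\dots,N\}\cup\{2^jN:j\ge1\}$ not exceeding $\max\{1,\min(L,c_1/\Delta)\}$. Take of order $T/\ell$ disjoint windows of length $\ell$, each inside a block or a union of blocks.
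3. In each window compute $\phi=1-e^{-F(\hat z)^2}$, where $F(z)=\ell^{-1/2}\sum_{t=0}^{\ell-1}\cos(2\pi\vartheta t)z_{t,1}$. Compute $\hat z$ under $\vartheta$, with $\hat z=z$ if $\ell\le N$.
4. If the average of the $\phi$'s exceeds $E_\vartheta\phi$, discard the lowest quarter of the interval. Otherwise discard the highest quarter.

The estimator is the final midpoint, averaged over the added noise. It is even, and the averaging does not increase its risk.

## 4. Discussion

In model (2.1) with $\gamma<1$, the largest number of blocks that preserves the exponent of the raw-data rate is $T^{\gamma+o(1)}$. Thus the choice $B\asymp T^{1/2}$ loses a power of $T$ whenever $\gamma<1/2$, and no better scan statistic can recover the loss. Since $\gamma$ adds over directions, functional data can cross the threshold when no single score does.

The upper bound uses the known nuisance parameters and the periodograms as functions of $\omega$. We make no claim about adaptation or computing time. The lower bound concerns disjoint blocks, so it does not cover the sliding windows of [12]. The factor $T^{o(1)}$ in Theorem 3.1(i) remains undetermined.

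## Appendix: Technical Details

Throughout, $T$ is large. Constants $c,C>0$ do not depend on $T$ or $\theta$, and $\Lambda$ denotes a fixed power of $\log T$. All three may change between lines. The affinity of two densities is $\int\sqrt{pq}$. For sets of times, $I(S;S')$ is the mutual information between the corresponding parts of the process under discussion.

### A.1. Properties of Gaussian Series with a Spectral Jump

We use three published results.

**(P1)** [9, Theorem 1.1 and Remark 1.4]. For fixed $\alpha>-1$, the $n\times n$ Toeplitz matrix with symbol $1+\alpha1_\theta$ has log-determinant
$$2\theta n\log(1+\alpha)+\frac{\log^2(1+\alpha)}{2\pi^2}\log n+O(1),$$
uniformly in $\theta\in\Theta$.

**(P2)** [8, Theorem 1]. Let $z_1,\dots,z_m$ be centered jointly Gaussian vectors whose covariance is at most $\nu$ times its block diagonal. Then $E\prod_i f_i(z_i)^{1/\nu}\le\prod_i\{Ef_i(z_i)\}^{1/\nu}$ for $f_i\ge0$.

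Taking exponential $f_i$ gives Hoeffding's inequality for $\sum\phi_i(z_i)$, with the exponent divided by $\nu$. Expanding to second order gives $\operatorname{Var}\sum\phi_i\le\nu\sum\operatorname{Var}\phi_i$. For a step process, one constant $\nu$ works for all families of disjoint time sets.

**(P3)** [10, Theorem 1, inequality (24) and Appendix B]. Suppose an observation has law $Q_x$ given a finite input $x$ and all other variables. Let $\tau\in[0,1]$ be at least $\max_{x,x'}\mathrm{TV}(Q_x,Q_{x'})$ or, for binary input, at least $\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2$. Replace the observation by one that shows $x$ with probability $\tau$ and nothing otherwise. This cannot decrease the mutual information between a target variable and the full set of observations.

We also need some elementary facts for Gaussian sequences whose spectrum lies between two positive constants. Write $\Sigma$ for the covariance and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The Kullback–Leibler divergence between two such centered laws is at most $C\|\Sigma-\Sigma'\|_2^2$. For intervals $J\subset J'$ with $\operatorname{dist}(J,J'^c)\ge d$,
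$$I(J;J'^c)+I(J;J'^c\mid J'\setminus J)\le C\sum_{h\ge d}\min(|J|,h)\{\|\Sigma_{0h}\|_2^2+\|(\Sigma^{-1})_{0h}\|_2^2\}.\tag{A.1}$$
For the first term, compare with the product law. For the second, delete the contribution of $J'^c$ from the conditional mean $-((\Sigma^{-1})_{JJ})^{-1}(\Sigma^{-1})_{JJ^c}z_{J^c}$. If the spectrum has bounded variation, both coefficient sequences are $O(1/h)$, and the right side is at most $C|J|/d$.

Finally, let $O^-,O^+$ be disjoint finite sets. Let $\lambda$ be the log likelihood ratio for reversing the sign on $O^+$, in the marginal law on $O^-\cup O^+$. Block inversion and a Gaussian integral give
$$\lambda=2z_{O^-}^\top\Gamma z_{O^+},\qquad\|\Gamma\|\le C\|\Sigma_{O^-O^+}\|,\qquad Ee^{\lambda/2}=e^{-I(O^-;O^+)}.\tag{A.2}$$
The norm may be the Hilbert–Schmidt norm or the trace norm.

**Lemma A.1.** *Consider a step process with exponent $\gamma$.*

*(i) Let $O^-,G,O^+$ be consecutive intervals and $m=\min|O^\pm|$. Then $I(O^-;O^+)\ge\gamma\log\{m/(|G|+1)\}-C$. If $G$ is empty, also $I(O^-;O^+)\le\gamma\log m+C$.*

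*(ii) Let $S\subset G$ be intervals with $\operatorname{dist}(S,G^c)\ge|S|$, and let $O\subset G^c$. Then $I(S;G\setminus S\mid O)\ge2\gamma\log|S|-C$.*

*Proof.* By (P1), $n$ consecutive values have entropy $nh_0+\gamma\log n+O(1)$, where $h_0$ does not depend on $n$. This proves (i) for empty $G$. Applying (P1) to the spectrum and its reciprocal gives
$$I(G;G^c)=\tfrac12\log\{\det\Sigma_{GG}\det(\Sigma^{-1})_{GG}\}=2\gamma\log|G|+O(1).$$
For nonempty $G$, the entropy formula yields
$$I(O^-;O^+)=\gamma\log\frac{|O^-||G||O^+|}{|O^-|+|G|+|O^+|}-I(G;O^-\cup O^+)+O(1).$$
This proves (i) when $|G|\le m$, and the other case is trivial. The information in (ii) is at least $I(S;S^c)-I(S;G^c\mid G\setminus S)-I(S;O)$. The last two terms are bounded by (A.1). ∎

### A.2. Proofs of the Lemmas in Section 3 and of the Upper Bounds

**Proof of Lemma 3.1.** Clearly $w_{tt}>0$. Put $h=\pi/(N+1)$, $\kappa=K+1/2$ and $D_K(y)=\sin(\kappa y)/\sin(y/2)$. Then $w_{t+1,t}$ is a positive multiple of $D_K(h)-D_K((2t+1)h)$.

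The function $D_K$ is symmetric about $\pi$, strictly decreasing on $[0,\pi/\kappa]$, and at most $\kappa$ on $[\pi/\kappa,\pi]$. Since $\kappa h\le\pi/2$, we have $D_K(h)\ge4\kappa/\pi$. Hence $w_{t+1,t}>0$ for $1\le t<N$.

The trigonometric polynomial $\hat f_{b,\omega}$ determines $C_0=\sum w_{tt}x_t\otimes x_t$ and $C_1=\sum w_{t+1,t}x_{t+1}\otimes x_t$. The $x_t$ are almost surely linearly independent, so $u_t=\sqrt{w_{tt}}C_0^{-1/2}x_t$ is an orthonormal basis of the range of $C_0$. The operator $C_0^{-1/2}C_1C_0^{-1/2}$ sends $u_t$ to a known positive multiple of $u_{t+1}$ for $t<N$. The kernel of its adjoint gives $\pm u_1$, and the other $u_t$ follow. ∎

**Proof of Lemma 3.2.** Let $\delta(n)$ be the norm in the statement. Take $n+1$ blocks and give the interior ones independent random signs. Let $\rho(n)$ be the affinity between this law and its image under reversal of the last block.

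Put $\kappa=\varepsilon/(200\nu)$. We prove
$$\rho(n)\le\bar\rho:=\Lambda n^{1-\gamma}N^{-\gamma},\qquad\delta(n)\le CT^{-20\kappa}.\tag{A.3}$$
For $n=1$ this follows from Lemma A.1(i). It suffices to pass from $n$ to $Qn$ for powers of two $Q\le T^\kappa$, since boundedly many such steps reach every admissible $n$. Note that $1/T\le\bar\rho\le T^{-100\nu\kappa}$.

Call blocks $0,n,\dots,Qn$ *anchors*, and randomize the signs of all other blocks. For $\mathcal D\subset\{1,\dots,Q\}$, apply to the anchors a sign pattern that changes between $(i-1)n$ and $in$ exactly when $i\in\mathcal D$. Let $\rho_{\mathcal D}$ be the affinity between the original and changed laws. Subadditivity of the square root gives
$$\rho(Qn)\le\sum_{|\mathcal D|\text{ odd}}\rho_{\mathcal D}.$$
By Cauchy–Schwarz, $\rho_{\mathcal D}\le E\Psi$ for any positive statistic $\Psi$ that the pattern sends to $1/\Psi$. For $i\in\mathcal D$, one such statistic is the square root $\Psi_i$ of the likelihood ratio on blocks $(i-1)n,\dots,in$. It satisfies $E\Psi_i\le\bar\rho$.

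*Many changes.* Indices of equal parity use disjoint blocks, so (P2) gives
$$\rho_{\mathcal D}\le\bar\rho^{\,|\mathcal D|/(2\nu)}.\tag{A.4}$$
Since $Q\bar\rho^{1/(2\nu)}\le\bar\rho^{1/(4\nu)}$, the sets with $|\mathcal D|>4\nu$ contribute at most $2\bar\rho$.

*Two distant changes.* Put $h=\lceil\log^2T\rceil$. If two elements of $\mathcal D$ differ by more than $h$, their stretches have cross-covariance of norm $o(1)$. Then (P2), with constant $4/3$, gives $\rho_{\mathcal D}\le\bar\rho^{3/2}$. The remaining sets of this kind contribute at most $CQ^{4\nu}\bar\rho^{3/2}\le\bar\rho$.

*One cluster of changes.* For each $i$, at most $\Lambda$ odd sets with $\min\mathcal D=i$ remain. Put $m=\min(i,Q+1-i)$. We claim that
$$\rho_{\mathcal D}\le C\bar\rho\,(h/m)^\gamma.\tag{A.5}$$
This is clear if $m<4h$. Otherwise, let cell $j$ consist of blocks $jn,\dots,(j+1)n-1$, for $0\le j<Q$. Let $\tilde z$ concatenate the estimates $\hat z$ of the separate cells. Each estimate changes sign with its anchor. By (P2), $\operatorname{Cov}(z-\tilde z)\le\nu\delta(n)\mathrm{Id}$.

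Let $O^-$ contain the cells $j<i-h$ and $O^+$ the cells $j>i+h$, and take $\lambda$ from (A.2). The entries of $\Sigma_{O^-O^+}$ are multiples of $\sin\{2\pi\theta(t-s)\}/(t-s)$. Its trace norm is $O(\log T)$, because the Hilbert matrix is positive definite with logarithmic trace. Therefore
$$E|\lambda(\tilde z)-\lambda(z)|\le C\sqrt{\delta(n)}\log T.$$
Let $\Psi'$ be $e^{\lambda(\tilde z)/2}$ clipped to $[1/Q,Q]$. The pattern sends $\Psi'$ to its reciprocal. By Lemma A.1(i),
$$E\Psi'\le C(h/m)^\gamma+1/Q+CQ\sqrt{\delta(n)}\log T\le C(h/m)^\gamma.$$
The data used by $\Psi_i$ and $\Psi'$ have cross-covariance of norm $O(h^{-1/2})$. Apply (P2) to $(\Psi_i\Psi')^{1/\nu'}$ with $\nu'=1+C/\log T$. Since $\bar\rho(h/m)^\gamma\ge T^{-2}$, the power $1/\nu'$ costs only a constant, and (A.5) follows. Summing over $i$ gives $\rho(Qn)\le\Lambda Q^{1-\gamma}\bar\rho$.

To bound $\delta(Qn)$, estimate the anchor signs of the $Q$ cells by maximum likelihood and orient the cell estimates accordingly. By (A.4), this fails with probability at most $2T^{-49\kappa}$. On success it returns $\tilde z$. In any fixed unit direction, its difference from $\tilde z$ has $L^4$ norm at most $C\sqrt Q$, by the triangle and Jensen inequalities. Optimality of conditional expectation now gives
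$$\delta(Qn)\le2\nu\delta(n)+CQT^{-24\kappa}.$$
This completes (A.3). ∎

**Proof of the upper bounds in Theorem 3.1.** We first show that, in Step 3,
$$\partial_\theta E_\theta\phi\ge c\ell\qquad\text{for }\theta\in\Theta,\ |\theta-\vartheta|\le\Delta.\tag{A.6}$$
Let $\phi^\circ=1-e^{-F(z)^2}$. Its mean is $1-(1+2v)^{-1/2}$, where $v=\operatorname{Var}F(z)\le C$. For small $c_1$,
$$\partial_\theta v=\frac{2a_0^2\alpha_1}{\ell}\Big|\sum_{t=0}^{\ell-1}\cos(2\pi\vartheta t)e^{2\pi\mathrm i\theta t}\Big|^2\ge c\ell.$$
This proves (A.6) if $\ell\le N$.

Otherwise, Lemma 3.2 gives $E_\vartheta(\phi-\phi^\circ)^2=o(1)$. The entries of $\partial_\theta\Sigma$ are bounded, so a window has Fisher information at most $C\ell^2$. Its laws under $\theta$ and $\vartheta$ are thus within $Cc_1$ in total variation. Cauchy–Schwarz with the score function gives $|\partial_\theta E_\theta(\phi-\phi^\circ)|\le C\ell\sqrt{c_1+o(1)}$. This proves (A.6) for small $c_1$.

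An iteration can discard $\theta$ only if Step 4 points the wrong way at a grid point with $\Delta/5\le|\theta-\vartheta|\le\Delta$. There are at most 21 such points. By (A.6) and (P2), the probability is at most $21e^{-cT\ell\Delta^2}$. Summing over the geometric sequence of lengths $\Delta$,
$$E_\theta|\hat\theta-\theta|\le\frac1T+21\sum_\Delta\Delta\,e^{-cT\min(L\Delta^2,\Delta)}\le\frac C{\sqrt{TL}}.$$
For (i), take $a_0$ arbitrarily close to 1 and $\varepsilon$ arbitrarily small. For (ii), choose $\gamma_0\in(\beta,1)$ and small $\varepsilon$, so that $L=T'$. For the raw curves, use $\phi^\circ$ and $L=T'$. ∎

### A.3. Proof of the Lower Bounds

The Fisher information of the raw scores is $O(T^2)$. The two-point argument therefore gives risk at least $c/T$ for every estimator. It remains to treat $\gamma<\beta$.

Fix a small $\eta>0$. Let $\xi$ have spectrum $(1-\eta)\mathrm{Id}+1_\theta A$ and be observed on $\{1,\dots,T\}$. For independent uniform signs $\epsilon_b$, put
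$$q_{bb'}=E\big[E(\epsilon_b\epsilon_{b'}\mid\epsilon\xi)^2\big].$$

**Lemma A.2.** *Every even function $\phi$ of the curves with values in $[0,1]$ satisfies $|\partial_\theta E_\theta\phi|\le CN(\sum_{b,b'}q_{bb'})^{1/2}$.*

*Proof.* The first $r$ scores have the law of $a(t/T)(\xi_t+\sqrt\eta W_t)+\sqrt{1-a(t/T)^2}\,W'_t$, for independent standard white noises $W,W'$. Integrate out $W'$ and the other scores. This gives an even $\phi_0$ with values in $[0,1]$ such that $E\phi=E\Phi(\xi)$, where $\Phi(x)=E\phi_0(x+\sqrt\eta W)$.

The function $\Phi$ is even, and
$$\nabla^2\Phi(x)=\eta^{-1}E\{\phi_0(x+\sqrt\eta W)(WW^\top-\mathrm{Id})\}.$$
Bessel's inequality gives $\|\nabla^2\Phi\|_2\le\sqrt2/\eta$. By the Gaussian interpolation formula and evenness,
$$\partial_\theta E\Phi(\xi)=\tfrac12\sum_{b,b'}E\big[\epsilon_b\epsilon_{b'}\langle\partial_\theta\Sigma_{bb'},\nabla^2_{bb'}\Phi(\epsilon\xi)\rangle\big].$$
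Condition on $\epsilon\xi$, use $\|\partial_\theta\Sigma_{bb'}\|_2\le CN$, and apply Cauchy–Schwarz. ∎

To bound $\sum q_{bb'}$, we split the spectrum by range of dependence.

**Lemma A.3.** *For fixed $\delta>0$ and all large integers $M$, there are cosine polynomials $-\delta\le U_0\le U_1\le\dots\le1_\theta$ such that $\deg U_j\le n_j:=2^jM$ and $\int(1_\theta-U_j)\le C(1+j)/n_j$. The total variation of $U_0$ is at most $C$.*

*Proof.* Let $S$ be the distribution function with density proportional to $(\sin y/y)^6$. Let $k(y)=\int_y^\infty x^{-3}\sin^4x\,dx$. The function $k$ is symmetric, decreases in $|y|$, and has order $(1+y^2)^{-1}$. Both functions are entire of exponential type at most 6.

For $m\ge2$ and $y<1$ we have $S(y-m)\le C_1m^{-3}k(y)$. Take $m_0$ large, and put $m_j=m_0+j$, $\delta_j=C_1\sum_{i\ge j}m_i^{-3}$ and
$$u_j(y)=S(n_jy-m_j)-\delta_jk(n_jy).$$
Then $u_{j+1}\ge u_j$. For $n_jy\ge1$ both terms increase, and for $n_jy<1$ the preceding inequality applies. Also $u_j(y)\to1\{y>0\}$, with $L^1$ error at most $C(1+j)/n_j$.

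Let $U_j$ be the 1-periodization of $u_j(\theta-\omega)+u_j(\theta+\omega)-1$. The Paley–Wiener theorem gives the degree bound, and the variation bound is immediate. Once $M\theta\ge m_0$, the two $S$ terms for $j=0$ sum to at least 1. Hence $U_0\ge-C\delta_0\ge-\delta$. ∎

Let $\gamma'$ be the exponent of the step process with spectrum $(1-2\eta)\mathrm{Id}+1_\theta A$. Define the following lengths, each rounded up to a multiple of $N$:
$$M_0=N^{1/(1-\gamma'-\eta)},\qquad d_0=M_0T^\eta,\qquad M=M_0T^{2\eta}.$$
For small $\eta$ we have $\gamma'+\eta<1$ and $M\le T^{1-c}$.

Let $\zeta$ have spectrum $(1-2\eta)\mathrm{Id}+U_0A$, with $\delta$ chosen so that this is at least $\mathrm{Id}/2$. The process $\zeta$ is $M$-dependent. For each diagonal entry $f$ of its spectrum, Bernstein's inequality gives $\int|f'|^2\le\|f'\|_\infty\|f'\|_1\le CM$. The same bound follows for $1/f$. Thus, for $\zeta$, the right side of (A.1) is at most
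$$C\min(|J|,M)/d.\tag{A.7}$$
A Neumann series for $1/f$ also gives $\|(\Sigma^{-1})_{0h}\|_2\le Ce^{-c|h|/M}$.

**Lemma A.4.** *Let $\ell\ge M_0$ be a multiple of $N$. Let $p$ be the density of the step process with exponent $\gamma'$ on $3\ell/N$ blocks. For a block boundary $x$ in the middle third, let $z^x$ be $z$ with signs reversed to the right of $x$. There are functions $w_x\ge0$ with $w_x(-z)=w_x(z)$ and $(pw_x)(z^x)=(pw_x)(z)$, such that $D=\sum_xw_x$ satisfies $0<ED^2\le C(ED)^2$.*

*Proof.* Write $p^x(z)=p(z^x)$. For $1\le j\le j^*=\lceil\log_2\ell\rceil+1$, let $O_j$ be the window with $\lfloor2^{-j}\ell\rfloor$ points removed on each side of $x$. Let $\lambda_{x,j}=\log(p^x_{O_j}/p_{O_j})$, using marginal densities. Define
$$w_x=\sqrt{p^x/p}\;1\{|\lambda_{x,j}|\le\eta(j+j_0)\text{ for all }j\}.$$
The required symmetries hold.

Under the density proportional to $\sqrt{pp^x}$, the two sides of $x$ are independent centered Gaussians with bounded covariance. By (A.2), $\lambda_{x,j}$ is a bilinear form with squared Hilbert–Schmidt norm $O(j)$. Its fourth moment is therefore $O(j^2)$. For a large constant $j_0$, the indicator has probability at least $1/2$ under this density. Lemma A.1(i) gives
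$$Ew_x\asymp\ell^{-\gamma'},\qquad Ew_x^2\le C\ell^{\eta-\gamma'}.$$

Now let $d=|x-y|>0$, and take the largest $j$ with $2^{-j}\ell\ge2d$. If there is none, use $j=0$, $O_0=\emptyset$ and $\lambda_{x,0}=0$. The densities $p^x$ and $p^y$ have the same marginal on $O_j$. Given $z_{O_j}$, their affinity is at most that of the centered conditional laws. By (A.2) and Lemma A.1(ii), this is at most $Cd^{-2\gamma'}$. Hence
$$Ew_xw_y\le e^{\eta(j+j_0)/2}\int\sqrt{p^xp^y}\,e^{-\lambda_{x,j}/2}\le C(\ell/d)^\eta d^{-2\gamma'}\int\sqrt{p_{O_j}p^x_{O_j}}.$$
By Lemma A.1(i), the right side is at most $C\ell^{-2\gamma'}(\ell/d)^{\gamma'+\eta}$.

Put $n=\ell/N$. Summation gives $ED^2\le Cn\ell^{\eta-\gamma'}+Cn^2\ell^{-2\gamma'}$. Since $\ell\ge M_0$ implies $n\ge\ell^{\gamma'+\eta}$, this is at most $C(ED)^2$. ∎

Write $z^J$ for $z$ with signs reversed on $J$. All intervals below are unions of blocks.

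**Lemma A.5.** *Let $J_*$ be an interval, $\ell_0=\max\{M_0,\min(|J_*|,M)\}$ and $d\ge\ell_0$. Let $g$ depend on finitely many times, with $|g|\le1$. Suppose $g(z^J)=-g(z)$ for every interval $J\supset J_*$ contained in the $d$-neighborhood of $J_*$. Then*
$$|Eg(\zeta)|\le C\exp\{-c\sqrt{\log(d/\ell_0)}\}.$$

*Proof.* Let $P$ be the law of $\zeta$ on a sufficiently large finite interval.

*Step 1: one scale.* Let $\ell\in[M_0,M]$ be a multiple of $N$. Let $J_0$ satisfy $|J_0|\ge\ell$ and $\min(|J_0|,M)\le3\ell$, and let $J_i$ extend it by $i\ell$ on each side. Suppose an event $\mathcal E$ contains $z$ or $z^J$, for all $z$ and all intervals $J_1\subset J\subset J_2$. We claim that $P(\mathcal E)\ge c$.

Define a law $\tilde P$ as follows. On the two intervals forming $J_3\setminus J_0$, draw independent samples from the density $p$ of Lemma A.4. Draw $z_{J_0}$ from its $P$-conditional law given $z_{J_1\setminus J_0}$. Draw $z_{J_3^c}$ from its $P$-conditional law given $z_{J_3\setminus J_2}$.

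The chain rule splits $\mathrm{KL}(P\|\tilde P)$ into three informations bounded by (A.7) and two marginal divergences. The latter are at most $C\ell^2/M^2$, since the covariances differ entrywise by $O(1/M)$. Thus $\mathrm{KL}(P\|\tilde P)\le C$. For centered Gaussians, this confines the relative covariance eigenvalues to $[c,C]$. It follows that $\mathrm{KL}(\tilde P\|P)\le C$ as well.

For $J$ with endpoints $x,y$, let $w_J=w_xw_y$, with one factor from each of the two intervals. The measure $w_J\,d\tilde P$ is invariant under $z\mapsto z^J$. Hence $D=\sum_Jw_J$ satisfies $\tilde ED\le2\tilde E(D1_{\mathcal E})$. Independence and Lemma A.4 give $\tilde ED^2\le C(\tilde ED)^2$, so $\tilde P(\mathcal E)\ge c$. The claim follows from
$$\tilde P(\mathcal E)\log\{1/P(\mathcal E)\}\le\mathrm{KL}(\tilde P\|P)+\log2.$$

*Step 2: many scales.* Let $m=\lfloor\frac12\sqrt{\log_2(d/\ell_0)}\rfloor$, which we may assume large. For $0\le i\le4m$, let $G_i$ extend $J_*$ by $2^{mi}\ell_0$ on each side. These intervals cut time into shells $S_0=G_0$, $S_i=G_i\setminus G_{i-1}$, and a last outer shell.

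Let $\hat P$, with density $\hat p$, be the Markov chain on the shells with the same consecutive-pair marginals as $P$. By (A.7) and Pinsker's inequality,
$$\mathrm{TV}(P,\hat P)\le\kappa:=C\sqrt{m2^{-m}}.$$

For $i=1,5,\dots,4m-3$, consider the group of block sign patterns $s$ that are constant on $G_{i-1}$ and equal to 1 outside $G_i$. Write $\chi(s)$ for that constant, and put
$$g_i(z)=\sum_s\chi(s)\hat p(sz)\Big/\sum_s\hat p(sz).$$
By the Markov property, $g_i$ depends only on $S_{i-1}\cup S_i\cup S_{i+1}$. It is invariant under the other groups, and $g_i(sz)=\chi(s)g_i(z)$ under its own.

For any bounded $h$ with $h(sz)=\chi(s)h(z)$, conditioning on the orbit gives $\hat Eh=\hat E(hg_i)$. Successive applications give $\hat Eg=\hat E(g\prod_ig_i)$. Taking $h=\operatorname{sgn}g_i$ gives
$$\hat E|g_i|=\hat E\operatorname{sgn}g_i\le1-\hat P(g_i\le0)\le1-c+\kappa.$$
The last inequality is Step 1 with $J_0=G_{i-1}$ and $\ell=\min(2^{m(i-1)}\ell_0,M)$.

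The triples of shells are separated by whole shells. By (A.7), their joint law under $P$ is within $\kappa$ of the product of their marginals. Therefore $|Eg|\le C\kappa+(1-c+C\kappa)^m$. ∎

**Lemma A.6.** *Uniformly in $b$ and $\theta$, $\sum_{b'}q_{bb'}\le T^{o(1)}M/N$.*

*Proof.* Pinsker's inequality gives $q_{bb'}\le2I(\epsilon_b\epsilon_{b'};\epsilon\xi)$ for $b\ne b'$. We enlarge the observations until this information can be bounded by a connection probability.

*Step 1: splitting.* Let $j^*$ be the least index with $n_{j^*}\ge T$. For $1\le j\le j^*$, the Fejér–Riesz theorem shows that $(U_j-U_{j-1})A$ is the spectrum of a moving average of order $n_j$. Grouping its innovations in runs of length $n_j$ writes it as a sum of independent Gaussian *pieces* $V_v$. Each is supported on an interval of length at most $2n_v$, where $n_v=n_j$. The process with spectrum $(1_\theta-U_{j^*})A$, restricted to $\{1,\dots,T\}$, is one more piece, with $n_v=T$.

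Each time lies in at most $3\log_2T$ supports, and $E|V_{v,t}|^2\le C\log T/n_v$. Give each piece independent white noise $W_v$ on its support, with variance $\eta/(3\log_2T)$. Then
$$\xi\overset d=\zeta+\sum_v(V_v+W_v)+W',$$
where $W'$ has independent centered Gaussian coordinates. We may reveal $\epsilon\zeta$ and all the $\epsilon(V_v+W_v)$ separately. The term $\epsilon W'$ carries no information.

*Step 2: links.* Introduce independent uniform signs $\sigma_v$, and reveal $\sigma_vV_v$. These vectors are independent of all the signs. Outside an event of probability $O(T^{-10})$, they satisfy $|V_{v,t}|^2\le\log^3T/n_v$ for all $v,t$.

Given these vectors, block $i$ of $\epsilon(V_v+W_v)$ is a Gaussian channel with binary input $\epsilon_i\sigma_v$. Its squared Hellinger distance is at most $\tau_v=N\log^5T/n_v$. By (P3), we may replace it with a *link*, which is present independently with probability $\tau_v$ and reveals $\epsilon_i\sigma_v$.

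*Step 3: hubs and zones.* Cover the time axis by alternating *hubs* of length $M\lceil\log^2T\rceil$ and *zones* of length $\Xi=M\lceil\exp(\log^{1/3}T)\rceil$. Start and end with a hub, extending $\zeta$ and $\epsilon$ if needed.

The hub data are independent. By (A.1) and the exponential decay of $\Sigma^{-1}$, we may suppose that the zones are conditionally independent given the hubs, each depending only on its two neighbors. This changes the law in total variation, and hence $q_{bb'}$, by $O(T^{-10})$. It preserves the law of each hub–zone–hub triple.

For each hub $H$, introduce a uniform sign $\sigma_H$. Reveal $\sigma_H\zeta_H$, and reveal $\epsilon_i\sigma_H$ for all blocks $i$ of $H$.

Call a zone *bad* if two of its links are within distance $d_0$, possibly at the same block, or if a link is within $d_0$ of one of its ends. For bad zones, and for zones containing $b$ or $b'$, reveal all signs in the zone and its two hubs up to a common sign. Call these zones *open*.

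Consider any other zone $Z$, with hubs $H,H'$ and $k_Z$ links. Given the links and the revealed hub data, $\epsilon\zeta_Z$ is a channel. Its input consists of $\sigma_H,\sigma_{H'}$ and the signs of the linked blocks, up to a common sign. Let $\tau_Z$ be the largest total variation distance between its output laws.

Let $t_i^\pm$ be the distance caused by reversing linked block $i$ when $\sigma_H\sigma_{H'}=\pm1$. It does not depend on the linked signs, since reversals commute. Let $t_0$ be the distance caused by reversing $\sigma_H$ when all signs in $Z$ are random. The triangle inequality gives
$$\tau_Z\le t_0+2\sum_i(t_i^++t_i^-).$$

After averaging over the hub data, each $t$ is a supremum of $Eg(\zeta)$ over functions $|g|\le1$ of $H\cup Z\cup H'$. For $t_i^\pm$, these functions are odd in block $i$ and invariant under reversal of each unlinked block of $Z$. For $t_0$, they are odd under reversal of $H$ and invariant under reversal of each block of $Z$. Apply Lemma A.5 with $(J_*,d)=(\text{block }i,d_0)$ and $(H,\Xi)$ respectively. This yields
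$$\bar\tau_Z:=E(\tau_Z\mid\text{links})\le Ck_Ze^{-c\sqrt{\log T}}+Ce^{-c\log^{1/6}T}.\tag{A.8}$$
By (P3), replace the channel with one that reveals its input with probability $\tau_Z$. Call $Z$ open if it does. Hubs are always open, and we set $\bar\tau=1$ for hubs and bad zones.

*Step 4: counting paths.* Apart from variables independent of the signs, we now observe only relative signs along the edges of an independent random graph. Thus $\epsilon_b\epsilon_{b'}$ remains uniform unless $b$ and $b'$ are connected.

Call hubs and zones *nodes*. For distinct nodes, write $x\to y$ if they are adjacent, or if a piece whose support meets $x$ has a link in $y$. Linked blocks in closed zones are dead ends. A connection therefore requires distinct nodes $x_0\to\dots\to x_k$, with $b\in x_0$, $b'\in x_k$ and all intermediate nodes open.

Given the links, nonconsecutive zones are independent. Apply Cauchy–Schwarz to the odd-numbered and even-numbered zones. The intermediate nodes are then all open with conditional probability at most $\prod_i\bar\tau_{x_i}^{1/2}$. Both $\bar\tau_y$ and the event $x\to y$ depend only on the links in $y$. So the path has probability at most
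$$P(x_{k-1}\to x_k)\prod_{i=1}^{k-1}\psi(x_{i-1},x_i),\qquad\psi(x,y)=E\big[1\{x\to y\}\bar\tau_y^{1/2}\big].$$

Only $O(\log T)$ supports meet both a given node and its complement. Piece $v$ has on average at most $\Lambda m/n_v$ links in any union of blocks of total length $m$. These facts give three bounds.

- For every $x$, $\sum_yP(x\to y)\le\Lambda$.
- If $x$ is a hub, the sum of $\psi(x,y)$ over hubs $y$ is at most $\Lambda M/\Xi$. Indeed, a support meeting two hubs meets at most $Cn_v/\Xi$ of them.
- For every $x$, the sum of $\psi(x,y)$ over zones $y$ is at most $\Lambda e^{-c\log^{1/6}T}$.

For the third bound, take a union bound over the adjacency or link responsible for $x\to y$. Links within $d_0$ of a zone end contribute at most $\Lambda d_0/M$. Unconditionally, or given any other single link, the zone is bad with probability at most $\Lambda\Xi d_0/M^2=T^{-\eta+o(1)}$. Its expected number of links is at most $\Lambda\Xi/M$. Now use (A.8) and Jensen's inequality.

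Among any two consecutive steps, one enters a zone or joins two hubs. Hence the matrix $\psi^2$ has row sums $o(1)$, and the expected number of nodes reached from $x_0$ is at most $\Lambda$. Each node has at most $\Xi/N$ blocks. This gives $\sum_{b'}q_{bb'}\le\Lambda\Xi/N$. ∎

**Completion of the proof of Theorem 3.1.** Lemmas A.2 and A.6 give $|\partial_\theta E_\theta\phi|\le T^{o(1)}\sqrt{TM}$ for every even $\phi$ with values in $[0,1]$.

Take $\theta,\theta+\Delta\in\Theta$ with $\Delta=T^{-\eta}(TM)^{-1/2}$. For an even estimator $\hat\theta$, put $\phi=1\{\hat\theta>\theta+\Delta/2\}$. Its means at the two parameter values differ by at most $1/2$. At one of them, the risk is therefore at least $\Delta/8$.

Finally, $M=T^{(1-\beta)/(1-\gamma)+O(\eta)+o(1)}$ and $\eta$ is arbitrary. Hence
$$R_T\ge T^{-\frac12-\frac{1-\beta}{2(1-\gamma)}-o(1)}=T^{-1+\frac{\beta-\gamma}{2(1-\gamma)}-o(1)}.\qquad∎$$
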